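\documentclass[reqno,11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{obs}{Observation}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{claim}{Claim}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ray}{ray}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\preceq}{\preccurlyeq}
\renewcommand{\succeq}{\succcurlyeq}

\begin{document}

\title{Facets of intersections of differently ordered superincreasing knapsacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The convex hull of the intersection of any number of superincreasing knapsacks is known to have $O(n)$ facets, provided that all of them order the $n$ variables in the same way. We determine the worst-case growth of the number of facets when each of $m$ knapsacks has its own order. It is $2^{\Theta(n)}$ for $m=2$ and $2^{\Theta(n\log\log n)}$ for every fixed $m\ge3$. The upper bounds hold for arbitrary bounded integer variables and count faces of all dimensions. The lower bounds use $0/1$ variables, with one $\le$-type and one $\ge$-type knapsack in the first case and three $\le$-type knapsacks in the second.
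\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $u$ be a vector of $n$ positive integers and let $H:=\{x\in\Z^n\colon 0\le x\le u\}$. A knapsack in $H$ is a nonempty set of the form $\{x\in H\colon a^\top x\le b\}$ ($\le$-type) or $\{x\in H\colon a^\top x\ge b\}$ ($\ge$-type), where $a>0$. We are concerned with the following class.

\begin{defn}[Superincreasing in an order]
Let $\sigma$ be a permutation, regarded as a list $x_{\sigma(1)},\dots,x_{\sigma(n)}$ of the variables from the most to the least significant. A knapsack is \emph{superincreasing in the order $\sigma$} if $a_{\sigma(i)}\ge\sum_{l>i}a_{\sigma(l)}u_{\sigma(l)}$ for all $i$.
\end{defn}

Write $x\preceq_\sigma\theta$ if $x=\theta$ or if $x$ is smaller than $\theta$ at the first listed variable where they differ. By \cite[Proposition~1]{gupte} and complementation, a knapsack that is superincreasing in the order $\sigma$ equals
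\begin{equation}\label{eq:lex}
\{x\in H\colon x\preceq_\sigma\theta\}\qquad\text{or}\qquad\{x\in H\colon x\succeq_\sigma\theta\},
\end{equation}
where $\theta\in H$ is its greedy solution. Conversely, mixed-radix weights make every set \eqref{eq:lex} a superincreasing knapsack. In the $0/1$ case these weights are $1,2,4,\dots,2^{n-1}$.

For a single order, the convex hulls of these sets are well understood. The $0/1$ case was treated by Laurent and Sassano \cite{laurent}, Gillmann and Kaibel \cite{gillmann}, and Muldoon, Adams and Sherali \cite{muldoon}. General integer variables were treated by Gupte \cite{gupte}, Adams, Belotti and Shen \cite{adams}, and Barbato, Grappe, Lacroix and Pira \cite{barbato}. Our starting point is the following consequence of \cite[Theorems~2 and~3]{gupte}.

\begin{thm}[\cite{gupte}]\label{thm:gupte}
If $K_1,\dots,K_m\subseteq H$ are superincreasing in the same order, then $\conv(K_1\cap\dots\cap K_m)=\conv K_1\cap\dots\cap\conv K_m$. This polytope has $O(n)$ facets, uniformly in $m$.
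\end{thm}

We ask how much of this facet bound survives without a common order. Let $K_j\subseteq H$ be superincreasing in the order $\sigma_j$, with greedy solution $\theta^j$, and put
\[
X:=K_1\cap\dots\cap K_m,\qquad P:=\conv X.
\]
Let $F_m(n)$ be the largest number of facets of $P$ over all choices of $u$ and of the $m$ knapsacks. Repeating a knapsack or adding an unconstrained variable shows that $F_m(n)$ is nondecreasing in $m$ and $n$.

A seven-variable example in \cite[Remark~3]{gupte} shows that the equality in Theorem~\ref{thm:gupte} can fail once some weights are zero. Eldredge and Gupte \cite{eldredge} showed that every independence system is an intersection of lexicographically ordered sets, and called for a polyhedral study of such intersections under different permutations. We know of no earlier estimate of $F_m(n)$ for a fixed $m\ge2$. For comparison, a general $0/1$ polytope has at most $2^{O(n\log n)}$ facets \cite{kortenkamp}. B\'ar\'any and P\'or \cite{barany} showed that this order of growth is attained, and Castillo and Ferroni \cite{castillo} gave explicit examples with $(n-O(\log n))!$ facets. Our result is that
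\[
F_1(n)=\Theta(n),\qquad F_2(n)=2^{\Theta(n)},\qquad F_m(n)=2^{\Theta(n\log\log n)}\quad\text{for every fixed }m\ge3,
\]
where the first statement is the known one. Thus the linear bound fails at the second order, and every singly exponential bound fails at the third. Any fixed number of further orders can change only the constant in the exponent.

Section~\ref{sec:structure} decomposes $X$ into boxes. Section~\ref{sec:two} treats two knapsacks in Theorem~\ref{thm:two}, using an exchange argument. Section~\ref{sec:three} treats three or more in Theorem~\ref{thm:three}. There the upper bound is a volume estimate, and most of the work goes into the matching construction.

We write $[n]:=\{1,\dots,n\}$, and $\one_R$ or $\one[\,\cdot\,]$ for an indicator. Logarithms are to base $2$. Facets are taken relative to the affine hull, and faces are nonempty. A rectangle is a product of two intervals, either of which may be a single point.

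\section{Structure of $X$}\label{sec:structure}

For $i\in[n]$, let $V_i$ consist of those of the following numbers that lie in $[0,u_i]$: the bounds $0$ and $u_i$, each $\theta^j_i$, each $\theta^j_i-1$ with $K_j$ of $\le$-type, and each $\theta^j_i+1$ with $K_j$ of $\ge$-type. Then $|V_i|\le2m+2$. Put $G:=V_1\times\dots\times V_n$. Sorting the points of $K_j$ by the first variable at which they differ from $\theta^j$ expresses $K_j$ as a union of at most $n+1$ integer boxes with corners in $G$. Nonempty intersections of such boxes also have corners in $G$. Hence $P=\conv(X\cap G)$.

\begin{defn}[Prefixes]
A \emph{prefix} of $K_j$ is a partial assignment that agrees with $\theta^j$ on the variables preceding some $x_i$ in $\sigma_j$, gives $x_i$ a value in $V_i$ that is smaller than $\theta^j_i$ (larger, if $K_j$ is of $\ge$-type), and assigns nothing else. The full assignment $\theta^j$ also counts as a prefix. We order the prefixes of $K_j$ linearly by the size of their domains, with $\theta^j$ last and other ties broken arbitrarily.
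\end{defn}

There are at most $(2m+1)n+1$ prefixes of $K_j$. A point of $G$ lies in $K_j$ if and only if it extends one of them, and that prefix is then unique. The next statement is immediate from the definition.

\begin{obs}\label{obs:prefix}
If $\lambda\le\lambda'$ are prefixes of $K_j$, then $\dom\lambda\subseteq\dom\lambda'$. For any $i$ and $v$, the prefixes of $K_j$ that assign $v$ to $x_i$ form an interval, possibly empty.
\end{obs}

For a tuple $\lambda=(\lambda_1,\dots,\lambda_m)$ with one prefix from each knapsack, let $B(\lambda)$ be the set of points of $G$ that extend every $\lambda_j$. Call $\lambda$ \emph{compatible} if $B(\lambda)\ne\emptyset$. In that case $B(\lambda)$ is a product of singletons and sets $V_i$. So the set of maximizers of $c^\top x$ over $B(\lambda)$ depends only on the sign vector $\epsilon\in\{0,\pm1\}^n$ of $c$, and we denote it by $B_\epsilon(\lambda)$. Call $\lambda$ \emph{optimal} for $c$ if $B(\lambda)$ contains a maximizer of $c^\top x$ over $P$.

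\begin{obs}\label{obs:face}
The face of $P$ on which $c^\top x$ is maximal is the convex hull of the union of the sets $B_\epsilon(\lambda)$ over all optimal $\lambda$.
\end{obs}

\section{Intersection of two knapsacks}\label{sec:two}

We begin with an example whose two orders differ only by swaps of adjacent variables.

\begin{prop}\label{prop:example}
Let $k\ge2$ and let $X\subseteq\{0,1\}^{2k}$ be defined by the lexicographic inequalities
\[
(p_1,q_1,\dots,p_k,q_k)\preceq(1,0,\dots,1,0),\qquad (q_1,p_1,\dots,q_k,p_k)\succeq(0,1,\dots,0,1),
\]
read from left to right. Then $\conv X$ has at least $2^{k-2}$ facets.
\end{prop}

\begin{proof}
Put $\alpha_i:=1-p_i$ and $\beta_i:=q_i$. In these coordinates $X$ consists of the origin and all vectors whose first nonzero pair $(\alpha_i,\beta_i)$ is $(1,1)$. In particular $\alpha_1=\beta_1$ on $X$, so $\dim\conv X\le2k-1$. For each $1<i<k$ let $\xi_i$ be one of the two variables $\alpha_i,\beta_i$ and let $\bar\xi_i$ be the other. The inequality
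\begin{equation}\label{eq:two}
\alpha_k-\beta_k\le\alpha_1+\sum_{1<i<k}\xi_i
\end{equation}
is valid, because a point with $(\alpha_k,\beta_k)=(1,0)$ has an earlier pair equal to $(1,1)$. It is tight at the origin and at the points with supports
\[
\{\alpha_k,\beta_k\},\qquad\{\alpha_i,\beta_i,\alpha_k\}\quad(1\le i<k),\qquad\{\alpha_1,\beta_1,\bar\xi_i,\alpha_k\}\quad(1<i<k).
\]
These $2k-2$ points are linearly independent. The inequality is strict at the point with support $\{\alpha_1,\beta_1\}$, so it defines a facet. The last family of tight points distinguishes the $2^{k-2}$ choices in \eqref{eq:two}.
\end{proof}

The upper bound rests on the following exchange property for $m=2$.

\begin{lem}\label{lem:exchange}
Let $x,x'\in X\cap G$ have prefixes $(\lambda,\mu)$ and $(\lambda',\mu')$, where $\lambda\le\lambda'$ and $\mu'\le\mu$. If $(\lambda',\mu)$ is compatible, then there are $y\in B(\lambda,\mu')$ and $y'\in B(\lambda',\mu)$ with $y+y'=x+x'$.
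\end{lem}

\begin{proof}
Let $(y,y')$ equal $(x,x')$ on $\dom\lambda'$ and $(x',x)$ elsewhere. Then $y'$ extends $\lambda'$, and $y$ extends $\lambda$ because $\dom\lambda\subseteq\dom\lambda'$. By compatibility, $x$ and $x'$ agree on $\dom\lambda'\cap\dom\mu$. Hence $(y,y')=(x',x)$ on all of $\dom\mu$, which contains $\dom\mu'$. So $y'$ extends $\mu$ and $y$ extends $\mu'$.
\end{proof}

We use the lemma to pair prefixes greedily, as in Hoffman's rule for transportation problems \cite{hoffman}.

\begin{thm}\label{thm:two}
For $n\ge4$ we have $2^{\lfloor n/2\rfloor-2}\le F_2(n)\le2^{14n+2}$. The upper bound holds for the total number of faces of $P$.
\end{thm}

\begin{proof}
The lower bound is Proposition~\ref{prop:example}. For the upper bound, let $\Phi$ be the face of $P$ on which $c^\top x$ is maximal. Choose a list of $n+1$ points of $\Phi\cap X\cap G$, with repetitions allowed, whose average lies in the relative interior of $\Phi$. Record the sign vector $\epsilon$ of $c$, the multiset of the $K_1$-prefixes of these points, and the multiset of their $K_2$-prefixes. We show that this record determines $\Phi$.

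An exchange as in Lemma~\ref{lem:exchange} preserves the average and both multisets. It keeps the points in $\Phi$, since $\Phi$ is a face. Let $\lambda'$ be the largest $K_1$-prefix on the list, and let $\mu$ be the largest $K_2$-prefix on the list that is compatible with $\lambda'$. If no point has prefixes $(\lambda',\mu)$, then there are two points with prefixes $(\lambda,\mu)$ and $(\lambda',\mu')$, where $\lambda<\lambda'$ and $\mu'<\mu$. One exchange produces a point with prefixes $(\lambda',\mu)$. Set such a point aside and repeat with the rest of the list.

The resulting $n+1$ pairs of prefixes depend only on the two multisets. Each pair is optimal for $c$, so its set $B_\epsilon$ lies in $\Phi$ and contains the corresponding point. The average of the points is still in the relative interior of $\Phi$. Thus $\Phi$ is the smallest face containing these $n+1$ sets, which are determined by the record.

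Each knapsack has at most $5n+1$ prefixes, so there are at most $3^n\binom{6n+1}{n+1}^2\le2^{14n+2}$ records.
\end{proof}

\section{Intersection of three or more knapsacks}\label{sec:three}

Our second main result is the following.

\begin{thm}\label{thm:three}
There is an absolute constant $c_0>0$ such that, for every fixed $m\ge3$ and all sufficiently large $n$,
\[
(\log n)^{c_0n}\le F_m(n)\le(\log n)^{6m(m+1)n}.
\]
The upper bound holds for the total number of faces of $P$. The lower bound holds for a set of the form
\begin{equation}\label{eq:three}
X=\{x\in\{0,1\}^n\colon x\preceq_{\sigma_1}\theta,\ x\preceq_{\sigma_2}\theta,\ x\preceq_{\sigma_3}\theta\}.
\end{equation}
\end{thm}

The upper bound is proved in \S\ref{sec:upper}. For the lower bound, \S\ref{sec:rect} shows that three knapsacks can encode the nonnegativity of a weighted sum of rectangles in the plane. In \S\ref{sec:gadget} we build a polyhedron of this kind with $k^{\Omega(d)}$ vertices. It uses $O(d)$ rectangles of variable weight, but $O(dk^5)$ rectangles of fixed weight, which is too many. In \S\ref{sec:copies} we remove this overhead by letting many copies of the polyhedron share their fixed weights. The parts are assembled in \S\ref{sec:lower}.

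\subsection{The upper bound}\label{sec:upper}

We count faces through volume, as in the bound for general $0/1$ polytopes that is attributed to B\'ar\'any in \cite{kortenkamp}. Here the volume is small because of a dyadic decomposition.

\begin{lem}\label{lem:volume}
Let $\Omega\subseteq[2^{\ell-1}]^m$ be nonempty and put $\rho:=(2\ell)^m$. Let each of $Z_1,\dots,Z_D$ be a product of $m$ complements of intervals in $[2^{\ell-1}]$. As $w$ ranges over $\R^D$, the function $\sum_rw_r\one_{Z_r}$ has at most $2(2e\rho^{5/2})^D$ different sets of maximizers in $\Omega$.
\end{lem}

\begin{proof}
These sets correspond to the faces of $Q:=\conv\{(\one_{Z_r}(\lambda))_{r\in[D]}\colon\lambda\in\Omega\}$. Let $d:=\dim Q\le D$, and assume $d\ge1$. By discarding all but $d$ suitable coordinates, we may take $Q$ to be a full-dimensional $0/1$ polytope in $\R^d$.

An element of $[2^{\ell-1}]$ lies in $\ell$ dyadic intervals, and the complement of an interval is a disjoint union of at most $2\ell$ dyadic intervals. Hence each $\lambda$ lies in at most $\rho$ dyadic boxes, and each $Z_r$ has a partition into at most $\rho$ dyadic boxes. Let $A$ be the $0/1$ matrix with $d$ rows that records which boxes occur in which partition. It has at most $\rho$ ones in each row and at most $\rho d$ columns. Each vertex of $Q$ is a sum of at most $\rho$ columns of $A$.

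Consequently $Q/\rho$ is covered by the simplices spanned by the origin and $d$ columns of $A$. By Hadamard's inequality for the rows, each of them has volume at most $\rho^{d/2}/d!$. Therefore
\[
d!\vol Q\le\rho^d\binom{\rho d}{d}\rho^{d/2}\le(e\rho^{5/2})^d.
\]
A triangulation of $Q$ without new vertices has at most $d!\vol Q$ simplices of dimension $d$. Each has fewer than $2^{d+1}$ faces, and every face of $Q$ is the smallest face containing one of these. The bound follows.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:three}]
Number the prefixes of each knapsack in their order, and let $\Omega$ be the set of compatible tuples. We may take $\ell=O(\log n)$. For $i\in[n]$ and $v\in V_i$, let $Z_{i,v}$ be the set of tuples in which no prefix assigns $v$ to $x_i$. By Observation~\ref{obs:prefix}, it is a product of complements of intervals. A compatible tuple assigns at most one value to each variable. So, with $\bar c_i:=\max\{0,c_iu_i\}$,
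\[
\max_{x\in B(\lambda)}c^\top x=\sum_i\bar c_i-\sum_i\sum_{v\in V_i}(\bar c_i-c_iv)\bigl(1-\one_{Z_{i,v}}(\lambda)\bigr)\qquad(\lambda\in\Omega).
\]
Lemma~\ref{lem:volume}, with $D\le(2m+2)n$, now bounds the number of possible sets of optimal tuples. By Observation~\ref{obs:face}, the number of faces of $P$ is at most
\[
2\cdot3^n\bigl(2e(2\ell)^{5m/2}\bigr)^{(2m+2)n}\le(\log n)^{(5m(m+1)+o(1))n}.\qedhere
\]
\end{proof}

\subsection{Rectangle systems}\label{sec:rect}

All cones below are polyhedral cones of nonnegative functions on finite sets. Let $\ray(C)$ be the number of extreme rays of such a cone $C$. This number does not increase if we pass to a face of $C$, or if we restrict all functions in $C$ to a subset of their domain.

\begin{defn}[Rectangle system]
A \emph{rectangle system} consists of finitely many \emph{columns} (vertical lines), finitely many \emph{rows} (horizontal lines), and two finite families $\mathcal R$ and $\mathcal M$ of rectangles. The members of $\mathcal M$ are called \emph{masks}. The \emph{size} of the system is the total number of these objects. A \emph{position} is the intersection of a column and a row, and it is \emph{active} if it lies in no mask. The \emph{cone} of the system consists of the nonnegative functions on the active positions that are linear combinations of the $\one_R$, $R\in\mathcal R$. The coefficients may have either sign and are called \emph{weights}.
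\end{defn}

\begin{prop}\label{prop:rect}
For every rectangle system of size $S$ with cone $C$, there is a set \eqref{eq:three} in $O(S)$ variables whose convex hull has at least $\ray(C)$ facets.
\end{prop}

\begin{proof}
We first treat quadrants. Let $\mathcal Q\subseteq\{2,\dots,\nu\}^2$, where $\nu\ge2$, and let $C'$ be the cone of nonnegative functions on $[\nu]^2$ of the form
\begin{equation}\label{eq:quad}
(z,t)\mapsto\alpha(z)+\beta(t)+\sum_{(a,b)\in\mathcal Q}w_{ab}\,\one[z\ge a]\,\one[t\ge b].
\end{equation}

\begin{claim}\label{claim:quad}
Some set \eqref{eq:three} in $2\nu+2|\mathcal Q|+1$ variables has a convex hull with at least $\ray(C')$ facets.
\end{claim}

Take selector variables $y_1,\dots,y_\nu,y'_1,\dots,y'_\nu$, on which $\theta$ is $1$. Take further variables $x_*$ and $x^+_{ab},x^-_{ab}$ for $(a,b)\in\mathcal Q$, on which $\theta$ is $0$. Call a selector \emph{selected} if it equals $0$. A $0/1$ vector is $\preceq_\sigma\theta$ exactly when every $x$-variable equal to $1$ is preceded in $\sigma$ by a selected variable. The three orders begin as follows:
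\begin{itemize}
\item[$\sigma_1$:] $y_\nu,\dots,y_1,x_*$, with each $x^+_{ab}$ inserted between $y_a$ and $y_{a-1}$;
\item[$\sigma_2$:] $y_1,\dots,y_\nu,x_*$, with each $x^-_{ab}$ inserted between $y_{a-1}$ and $y_a$;
\item[$\sigma_3$:] $y'_\nu,\dots,y'_1,x_*$, with both $x^+_{ab}$ and $x^-_{ab}$ inserted between $y'_b$ and $y'_{b-1}$.
\end{itemize}
In each order the remaining variables follow arbitrarily.

On the face $x_*=1$ of $P$, the inequalities $\sum_z(1-y_z)\ge1$ and $\sum_t(1-y'_t)\ge1$ are valid. Pass to the face where both are tight. Each of its vertices has exactly one selected $y_z$ and one selected $y'_t$, and the three constraints reduce to
\[
x^+_{ab}\le\one[z\ge a]\,\one[t\ge b],\qquad x^-_{ab}\le\one[z<a]\,\one[t\ge b].
\]
Hence $x^+_{ab}+x^-_{ab}\le\sum_{t\ge b}(1-y'_t)$ is valid on this face. Let $P'$ be the face where all these inequalities are tight. It has exactly one vertex for each $(z,t)$, and the affine functions on $P'$, evaluated at the vertices, are exactly the functions \eqref{eq:quad}. So $P'$ has $\ray(C')$ facets. A polytope has at least as many facets as any of its faces, which proves the claim.\hfill$\diamond$

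\smallskip
Now consider the given system. Only the order of its columns and rows matters. So we may assume that the positions form a grid $[\nu_1]\times[\nu_2]$ and that the corners of all rectangles and masks are positions. Enlarge each rectangle and each mask by $1/2$ on every side. Add the new masks
\[
[i+\tfrac14,i+\tfrac34]\times[0,\nu_2+1]\quad(0\le i\le\nu_1),\qquad[0,\nu_1+1]\times[i+\tfrac14,i+\tfrac34]\quad(0\le i\le\nu_2).
\]
Then move every side by less than $1/10$ so that no two sides are collinear. No position enters or leaves a rectangle or mask in this process, and the new masks contain no position. Moreover, a point that lies in a member of $\mathcal R$ but in no mask is within $0.35$ of a position in each coordinate. That position is active and lies in the same members of $\mathcal R$ as the point.

Let $S'\le S+2$ be the number of rectangles and masks together. The lines through their sides cut the plane into a $\nu\times\nu$ array of open cells, where $\nu=2S'+1$. Define $C'$ on this array, with one quadrant for each of the $4S'$ corners. Let $C''$ be the face of $C'$ consisting of the functions that vanish on all unbounded cells.

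For a function \eqref{eq:quad} in $C''$, the left and bottom borders force $\alpha(z)+\beta(t)\equiv0$. The top border forces the two corners on each vertical line to have opposite weights, and the right border does the same for each horizontal line. Thus $C''$ consists exactly of the nonnegative linear combinations of the indicators of the $S'$ rectangles and masks.

Restriction to the cells containing active positions maps $C''$ into $C$. The map is onto: given the weights on $\mathcal R$ of a function in $C$, large weights on the masks make the combination nonnegative on every cell. Hence $\ray(C)\le\ray(C'')\le\ray(C')$, and Claim~\ref{claim:quad} completes the proof.
\end{proof}

\subsection{A polyhedron with many vertices}\label{sec:gadget}

Fix $k\ge4$ and put $d:=k2^k$. Let $w$ be the least integer with $k^2(2/3)^w\le1/2$, and put
\[
T:=k2^w=O(k^5),\qquad\Lambda:=10T.
\]
Consider the grid with columns $z\in[d]$ and rows $t\in\{0,1\}^k$, the rows being in lexicographic order. Each column will choose its cheapest row one digit at a time, by comparing a variable weight with a fixed threshold.

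For each \emph{stage} $j\in\{0,\dots,k-1\}$, divide the columns into consecutive \emph{blocks} of length $k2^j$. The \emph{groups} of stage $j$ are the single columns if $j<w$, and the blocks of stage $j-w$ otherwise. A block contains at most $T$ groups of its stage. Columns that share a group also share a group at every later stage.

A \emph{node} of stage $j$ is a pair $v=(I,p)$, where $I$ is a block of stage $j$ and $p\in\{0,1\}^j$. We write $j(v):=j$. There are $2^k$ nodes per stage and $d$ in all. To $v$ we attach the rectangle
\[
R_v:=I\times\{t\colon t\text{ begins with }p1\}.
\]
A choice of \emph{thresholds} numbers the groups in $I$ as $1,2,\dots$ in some order, separately for each node $v=(I,p)$. Let $\tau_v(z)\in[T]$ be the number given to the group of $z$. Define
\begin{equation}\label{eq:h}
h(z,t):=-\sum_{v\colon(z,t)\in R_v}\Lambda^{k-j(v)}\tau_v(z).
\end{equation}
Let $W$ be the span of the indicators of the $d$ columns and of the $d$ rectangles $R_v$, and put
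\[
\Pi:=\{s\in h+W\colon s\ge0\}.
\]

\begin{prop}\label{prop:gadget}
The thresholds can be chosen so that $\Pi$ has at least $(k/4)^{d/80}$ vertices.
\end{prop}

\begin{proof}
A \emph{run} is the following process, carried out stage by stage. Every column \emph{reaches} the empty string. A column is \emph{present} at $v=(I,p)$ if it lies in $I$ and reaches $p$. Let $g_v$ be the number of groups of stage $j(v)$ that contain a column present at $v$. One of these groups is chosen as the \emph{pivot} of $v$. A present column reaches $p1$ if its threshold is at least that of the pivot, and reaches $p0$ if its threshold is at most that of the pivot. The present columns of the pivot reach both strings, so $g_v\ge1$ for every node by induction.

\begin{claim}\label{claim:run}
Different runs give different vertices of $\Pi$.
\end{claim}

Fix a run, and for each node $v$ let $z_v$ be a present column of its pivot. We define weights $\omega_v$ from the last stage to the first. Put $U(z,t):=0$ for $t\in\{0,1\}^k$. For a node $v=(I,p)$ of stage $j$ and for $z\in I$, put
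\begin{align}
\omega_v&:=\Lambda^{k-j}\tau_v(z_v)+U(z_v,p0)-U(z_v,p1),\notag\\
U(z,p)&:=\min\bigl\{U(z,p0),\ \omega_v-\Lambda^{k-j}\tau_v(z)+U(z,p1)\bigr\}.\label{eq:dp}
\end{align}
Recursion \eqref{eq:dp} computes the minimum $U(z,\emptyset)$ of $h+\sum_v\omega_v\one_{R_v}$ over column $z$. Subtracting this minimum in every column gives a point $s\in\Pi$.

Let $U_j$ be the largest value of $|U(z,p)|$ with $|p|=j$. Then $U_j\le T\Lambda^{k-j}+3U_{j+1}$, and hence $U_j\le2T\Lambda^{k-j}$. The second entry of the minimum in \eqref{eq:dp} exceeds the first by
\[
\Lambda^{k-j}\bigl(\tau_v(z_v)-\tau_v(z)\bigr)+\bigl[U(z_v,p0)-U(z_v,p1)-U(z,p0)+U(z,p1)\bigr].
\]
The bracket has absolute value at most $8T\Lambda^{k-j-1}<\Lambda^{k-j}$. It vanishes when $z$ is in the pivot, because $z$ and $z_v$ then share a group at all later stages. Thus the minimizing digits are exactly those prescribed by the run, and $s(z,t)=0$ if and only if $z$ reaches $t$. In particular, the zeros of $s$ determine the run.

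Suppose that $f=\alpha(z)+\sum_v\omega'_v\one_{R_v}\in W$ vanishes at all zeros of $s$. For $v=(I,p)$, the column $z_v$ has one such zero in a row beginning with $p0$ and another in a row beginning with $p1$. If $\omega'$ vanishes at all later stages, then the values of $f$ at these two positions differ by $\omega'_v$. Backward induction gives $\omega'=0$, and then $\alpha=0$. So $s$ is a vertex.\hfill$\diamond$

\smallskip
It remains to count runs. Choose the numberings at the nodes independently and uniformly at random. Choose each pivot uniformly among its $g_v$ candidates, independently of the numbering at $v$. For fixed thresholds, a run has probability $\prod_v1/g_v$. As in Knuth's estimator for search trees \cite{knuth}, and by Jensen's inequality,
\begin{equation}\label{eq:knuth}
\E[\text{number of runs}]=\E\prod_vg_v\ge2^{\sum_v\E\log g_v}.
\end{equation}

Toss an independent fair coin at each node. Give each column a single \emph{path} through the nodes at which it is present, by following the coin whenever the column belongs to the pivot. Conditionally on the earlier stages, the next digit of each path is uniform, and digits chosen at different nodes are independent. Two paths at the same node but in different groups choose the same digit with probability at most $2/3$. Indeed, the probability is $1/2$ if one of the two groups is the pivot. Otherwise the pivot's threshold lies between theirs with probability $1/3$.

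Fix a stage $j$ and a column $z$. For $i\le j$, at most $k2^i$ other columns $z'$ first share a block with $z$ at stage $i$. Such a column first shares a group with $z$ at stage $i+w$, if that stage exists. The paths of $z$ and $z'$ are therefore at the same node of stage $j$ with probability at most $2^{-i}(2/3)^{\min\{j-i,w\}}$. Summing over $i$ gives two estimates. The expected number of other paths at the node of $z$ is at most $3k+k^2(2/3)^w\le3k+1/2$. The expected number of these that also share the group of $z$ is at most $k^2(2/3)^w\le1/2$.

Let $v$ be a uniformly random node of stage $j$. Let $Y$ be the number of paths at $v$ that share their group with no other path at $v$, so that $Y\le g_v$. There are $k2^k$ columns and $2^k$ nodes of stage $j$, so the two estimates give
\[
\E Y^2\le k(3k+3/2)\le5k^2,\qquad\E Y\ge k/2.
\]
By the Cauchy--Schwarz inequality, $k/2\le k/4+\bigl(5k^2\Pr[Y\ge k/4]\bigr)^{1/2}$. Hence $\Pr[Y\ge k/4]\ge1/80$. Summing over all stages gives $\sum_v\E\log g_v\ge(d/80)\log(k/4)$. The proposition follows from \eqref{eq:knuth} and Claim~\ref{claim:run}.
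\end{proof}

\subsection{Overlapping copies}\label{sec:copies}

A \emph{pattern} consists of points labelled $1,\dots,q$, with distinct abscissae and distinct ordinates, together with finitely many columns and rows that avoid these points. A \emph{copy} of a pattern is another pattern with the same left-to-right order of labelled points and columns, and the same bottom-to-top order of labelled points and rows.

The next lemma produces many copies from few points. It reads digits in opposite directions on the two axes, a device familiar from the van der Corput set and from lower bounds for range searching \cite{chazelle}. We shift the digits according to the label in order to reproduce a prescribed pattern.

\begin{lem}\label{lem:copies}
Fix a pattern with $q$ points and integers $L\ge1$ and $M\ge8qL$. Put $N:=L(M-2q)^{2L}$. There are at most $2qN/L$ labelled points and $N$ open rectangles, called \emph{windows}, with the following properties.
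\begin{enumerate}
\item Each window has its own columns and rows, which pass through it and belong to no other window. Together with the labelled points inside the window, they form a copy of the pattern.
\item The intersection of a column and a row of one window lies in no other window.
\end{enumerate}
\end{lem}

\begin{proof}
Assign an open interval to every string of length at most $2L$ over the alphabet $\{1-q,\dots,M+q\}$, as follows. The intervals of the one-digit extensions of a string, called its \emph{children}, have disjoint closures inside the interval of that string and appear in the order of their last digits. The \emph{depth} of an interval is the length of its string.

Let $\xi(r)$ and $\eta(r)$ be the ranks in $[q]$ of the abscissa and the ordinate of the pattern point $r$. Put
\[
\delta(r):=\bigl(-\eta(r),\xi(r),-\eta(r),\xi(r),\dots,-\eta(r),\xi(r)\bigr)\in\Z^{2L}.
\]
For each $r\in[q]$ and $a\in[M]^{2L}$, let $b:=a+\delta(r)$ and create a point with label $r$. Its abscissa is the midpoint of the interval of $b_1b_2\cdots b_{2L}$, and its ordinate is the midpoint of the interval of $a_{2L}\cdots a_2a_1$. Since $(1-2q/M)^{2L}\ge1/2$, the number of points is $qM^{2L}\le2qN/L$.

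A window of \emph{level} $i\in[L]$ is a product $I\times J$, where $I$ is the interval of a string $b_1\cdots b_{2i-1}$, $J$ is the interval of a string $a_{2L}\cdots a_{2i}$, and all these $2L$ digits lie in $\{q+1,\dots,M-q\}$. There are $N$ windows. For each label $r$, these digits and the equation $b=a+\delta(r)$ determine $a$, and this $a$ lies in $[M]^{2L}$. So the window contains exactly one point with label $r$. The next digits of its two coordinates are
\[
b_{2i}=a_{2i}+\xi(r)\qquad\text{and}\qquad a_{2i-1}=b_{2i-1}+\eta(r).
\]
Here $a_{2i}$ and $b_{2i-1}$ are fixed by the window. Hence the $q$ points lie in distinct children of $I$ and in distinct children of $J$, in the same orders as in the pattern. We can therefore complete the copy with new columns that pass through $I$ but avoid its children, and new rows that pass through $J$ but avoid its children. This proves (1).

Windows of the same level are disjoint. A window of higher level has a horizontal side of greater depth than $I$, so it meets none of the columns just chosen. A window of lower level has a vertical side of greater depth than $J$, so it meets none of the rows. This proves (2).
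\end{proof}

\subsection{Proving the lower bound}\label{sec:lower}

We now build a rectangle system that contains $N$ independent copies of $\Pi$. All weights in a rectangle system are variable, so auxiliary positions are needed to hold those of $h$ in fixed proportions. Castillo and Ferroni \cite{castillo} use auxiliary vertices for a similar purpose, to fix a height function whose cells then become facets.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:three}]
Take thresholds as in Proposition~\ref{prop:gadget}, and add a \emph{reference column} to the left of the grid. By \eqref{eq:h}, $h$ is a weighted sum of at most $dT$ rectangles, one for each node and each group in its block. A rectangle is a signed sum of four quadrants. Adding zero terms if necessary, we can write
\[
h(z,t)=\sum_{r=1}^qc_r\,\one[z>z_r]\,\one[t>t_r],\qquad q:=4dT,
\]
with integers $|c_r|\le\Gamma:=T\Lambda^k$. We place the corners $(z_r,t_r)$ off the grid lines, to the right of the reference column, and with distinct abscissae and ordinates. With the $d+1$ columns and $2^k$ rows they form a pattern. Apply Lemma~\ref{lem:copies} to it with $L=T$ and some $M\ge8qL$. This gives $N$ windows and at most $8dN$ labelled points. The \emph{value} of a point with label $r$ is $c_r$.

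\smallskip\noindent\emph{Windows.}
The system contains the columns and rows of all windows. For each window, put into $\mathcal R$ the copies inside it of the rectangles $R_v$, and the segments in which its own columns and rows meet it. Mask the parts of its columns above and below it. Also mask the $2^k+1$ open strips into which its rows divide it. All masks introduced for a window lie on its own columns or inside it. By Lemma~\ref{lem:copies}, the active positions on the columns of a window are therefore exactly those on its own rows, and its rectangles contain no active position of another window.

\smallskip\noindent\emph{Control positions.}
Above and to the right of all windows and labelled points, take a segment $D_1$ of negative slope. Take another such segment $D_2$ above and to the right of $D_1$, and a point $o$ above and to the right of $D_2$. Mark one point of $D_1$ for each labelled point, giving it the same value, and one extra point of value $0$. Arrange these marked points from left to right in nondecreasing order of value. Mark one point of $D_2$ for each integer $c$ with $-\Gamma<c\le\Gamma$, and mark $o$. Give every marked point its own column and row, and mask the rest of its column. Add the following closed rectangles to $\mathcal R$.
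\begin{enumerate}
\item[(a)] For each labelled point, the rectangle with that point as lower left corner and its marked point as upper right corner. It contains no other marked point.
\item[(b)] For each $c$ with $-\Gamma<c\le\Gamma$, a rectangle whose upper right corner is the point of $D_2$ marked for $c$, and whose other marked points are exactly those on $D_1$ of value at least $c$.
\item[(c)] A rectangle whose marked points are exactly those on $D_1$.
\item[(d)] A rectangle whose marked points are exactly $o$ and those on $D_2$.
\end{enumerate}
The rectangles (b)--(d) are chosen to miss all windows. The resulting system has size $O(dN+\Gamma)$. Let $C$ be its cone. Let $C_0$ be the face of $C$ consisting of the functions that vanish on the reference columns and at the marked points of $D_1$ and $D_2$.

\begin{claim}\label{claim:cone}
Restriction to $o$ and to the $N$ copies of the grid $[d]\times\{0,1\}^k$ maps $C_0$ onto
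\[
C_1:=\{(\kappa,s_1,\dots,s_N)\colon\kappa\ge0,\ s_i\in\kappa h+W,\ s_i\ge0\ \ \forall i\in[N]\}.
\]
\end{claim}

Let $\kappa\ge0$ be the value of the function at $o$, which is the weight of rectangle (d). The function vanishes on $D_2$ if and only if every rectangle (b) has weight $-\kappa$. A marked point of value $c$ on $D_1$ lies in $\Gamma+c$ rectangles (b). So vanishing at the extra point means that rectangle (c) has weight $\kappa\Gamma$. Vanishing on the rest of $D_1$ then means that every rectangle (a) with label $r$ has weight $\kappa c_r$.

Consider a window $I\times J$. On it, the rectangles (a) act as quadrants, and those whose labelled point lies in the window add up to $\kappa h$. Any other labelled point has its abscissa outside $I$ or its ordinate outside $J$. Its quadrant therefore restricts to a function of the row alone or of the column alone. Taking the window's own rectangles into account, the possible restrictions to its active positions are exactly the functions
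\[
\kappa h+\sum_v\omega_v\one_{R_v}+\alpha(z)+\beta(t).
\]
They can be chosen independently in different windows. Since $h$ and the $\one_{R_v}$ are zero on the reference column, vanishing there means that $\beta$ is constant and is cancelled by $\alpha$ on that column. On the other columns this leaves precisely $\kappa h+W$.\hfill$\diamond$

\smallskip
If $s_1,\dots,s_N$ are vertices of $\Pi$, then $(1,s_1,\dots,s_N)$ spans an extreme ray of $C_1$. By Claim~\ref{claim:cone} and Proposition~\ref{prop:gadget},
\[
\ray(C)\ge\ray(C_1)\ge(k/4)^{dN/80}.
\]
Proposition~\ref{prop:rect} gives a set \eqref{eq:three} whose convex hull has at least this many facets. It has at most $\gamma(dN+\Gamma)$ variables, for an absolute constant $\gamma$.

Finally, let $n$ be large and take $k:=\lfloor(\log n)^{1/7}\rfloor$. Then $d$ and $\Gamma$ are $n^{o(1)}$. For $M=8qL$ we have $\log N=O(Tk)=O(k^6)$, so $N=n^{o(1)}$ as well. Raising $M$ by one multiplies $N$ by $(1+1/(M-2q))^{2L}\le2$. Hence the largest $M$ with $\gamma(dN+\Gamma)\le n$ satisfies $dN\ge n/(3\gamma)$. To reach exactly $n$ variables, append variables with $\theta_i=1$ to the end of all three orders. This multiplies the polytope by a cube. The number of facets is at least $(k/4)^{n/(240\gamma)}$, which is at least $(\log n)^{c_0n}$ for an absolute constant $c_0>0$.
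\end{proof}

\section{Discussion}\label{sec:discuss}

Theorems~\ref{thm:two} and~\ref{thm:three} determine $\log F_m(n)$ up to a constant factor for every fixed $m\ge2$. They show that the common order in Theorem~\ref{thm:gupte} is needed for any subexponential bound on the number of facets. The obstruction concerns descriptions in the original variables. Since $X$ is a union of at most $(n+1)^m$ integer boxes, disjunctive programming \cite{balas} still gives an extended formulation of $P$ of size $O(n^{m+1})$ for fixed $m$.

\subsection*{Zero weights}
Suppose that some weights of a knapsack are zero and the others are superincreasing, as in \cite[Remark~3]{gupte}. List the variables of weight zero last, with $\theta_i=u_i$ for a $\le$-type knapsack and $\theta_i=0$ for a $\ge$-type knapsack. The set then has the form \eqref{eq:lex}, so both of our upper bounds apply to such knapsacks as well.

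\subsection*{Dependence on $m$}
We have not optimized the constants. For fixed $m\ge3$ and large $n$, our bounds place $\log F_m(n)/(n\log\log n)$ between an absolute positive constant and $O(m^2)$. We do not know how this ratio grows with $m$.

\begin{thebibliography}{99}

\bibitem{adams} W.~Adams, P.~Belotti, R.~Shen, Convex hull characterizations of lexicographic orderings, \emph{J. Global Optim.} 66 (2016) 311--329.

\bibitem{balas} E.~Balas, Disjunctive programming: properties of the convex hull of feasible points, \emph{Discrete Appl. Math.} 89 (1998) 3--44.

\bibitem{barany} I.~B\'ar\'any, A.~P\'or, On 0-1 polytopes with many facets, \emph{Adv. Math.} 161 (2001) 209--228.

\bibitem{barbato} M.~Barbato, R.~Grappe, M.~Lacroix, C.~Pira, Lexicographical polytopes, \emph{Discrete Appl. Math.} 240 (2018) 3--7.

\bibitem{castillo} F.~Castillo, L.~Ferroni, Almost factorial many facets for 0/1-polytopes, arXiv:2608.27247 (2026).

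\bibitem{chazelle} B.~Chazelle, Lower bounds for orthogonal range searching: I. The reporting case, \emph{J. ACM} 37 (1990) 200--212.

\bibitem{eldredge} M.~Eldredge, A.~Gupte, On lexicographic approximations of integer programs, arXiv:1610.06470 (2016).

\bibitem{gillmann} R.~Gillmann, V.~Kaibel, Revlex-initial 0/1-polytopes, \emph{J. Combin. Theory Ser. A} 113 (2006) 799--821.

\bibitem{gupte} A.~Gupte, Convex hulls of superincreasing knapsacks and lexicographic orderings, \emph{Discrete Appl. Math.} 201 (2016) 150--163. Statement numbers refer to arXiv:1503.03742.

\bibitem{hoffman} A.~J.~Hoffman, On simple linear programming problems, in: \emph{Convexity}, Proc. Sympos. Pure Math. 7, Amer. Math. Soc., 1963, 317--327.

\bibitem{knuth} D.~E.~Knuth, Estimating the efficiency of backtrack programs, \emph{Math. Comp.} 29 (1975) 121--136.

\bibitem{kortenkamp} U.~H.~Kortenkamp, J.~Richter-Gebert, A.~Sarangarajan, G.~M.~Ziegler, Extremal properties of 0/1-polytopes, \emph{Discrete Comput. Geom.} 17 (1997) 439--448.

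\bibitem{laurent} M.~Laurent, A.~Sassano, A characterization of knapsacks with the max-flow-min-cut property, \emph{Oper. Res. Lett.} 11 (1992) 105--110.

\bibitem{muldoon} F.~M.~Muldoon, W.~P.~Adams, H.~D.~Sherali, Ideal representations of lexicographic orderings and base-2 expansions of integer variables, \emph{Oper. Res. Lett.} 41 (2013) 32--39.

\end{thebibliography}

\end{document}
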